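\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Short Proofs of Accuracy and Privacy Bounds\\ for Consensus-based Data Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based data aggregation lets the nodes of an ad hoc network compute a sum while broadcasting only noisy states. He, Cai, Cheng, Pan and Shi proved that, with Metropolis weights on a connected graph, exponentially decaying noise leads to the exact average if and only if its total is zero. We prove this theorem in a few lines, for all absolutely summable noise, with no spectral gap, contraction rate or convolution estimate. We then give a short proof of their $(\epsilon,\sigma)$-data-privacy formula for estimates that subtract a constant from one broadcast, under independence and a quantified form of their assumption on prior knowledge. Read as a bound on all estimators on every network, that formula is false, already on a four-cycle. For independent states and noises with densities, we prove two valid versions for arbitrary estimators. One keeps the original $\sigma$ and is a worst case over networks of unknown size and over priors. The other has a corrected constant and holds whenever the target has a neighbor that the attacker cannot hear.
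\end{abstract}

\section{Introduction}

Sensor networks and smart metering systems often need the sum of many readings whose owners wish to keep them secret. In an ad hoc network there may be no trusted party to collect the readings. Average consensus removes the need for such a party, but its first round of messages reveals each reading to the neighbors. Noise can hide the readings, and the difficulty is then to show that it hides them without changing the result.

Manitara and Hadjicostis \cite{manitara} and Mo and Murray \cite{mo} used noises that cancel over time. For Gaussian noise, \cite{mo} found the mean-square convergence rate and the error covariance of the maximum likelihood attack. He \emph{et al.} \cite{he} gave a deterministic theory. Their basic theorem \cite[Theorem 3.1]{he} says that exponentially decaying, zero-sum noise yields the exact average, and that the zero sum is necessary. From it they derived the secure consensus-based data aggregation (SCDA) algorithm. They also stated a formula for the probability $\sigma$ that a neighbor estimates a reading to within $\epsilon$ \cite[Theorem 3.8]{he}, which was developed further in \cite{hetsipn,hetit}.

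The convergence proof in \cite{he} imports a contraction estimate for the $n$-th power of the weight matrix from \cite{schenato} and unrolls a perturbed $n$-step recursion. The shortest alternatives that we know follow the same plan. They first obtain geometric decay for the noiseless system and then control its convolution with the noise; see \cite[Theorem III.11]{scutari} and \cite[Section 4]{popescu} for general versions, and \cite{rezazadeh} for a continuous-time analogue.

This paper makes two contributions. First, we prove \cite[Theorem 3.1]{he} in full, under a weaker hypothesis, and use neither of those two steps. Convexity of the square and a single limit point are enough. The ingredients are classical. The strict norm decrease, known as paracontraction \cite{elsner}, was used for noiseless Metropolis averaging by Xiao, Boyd and Lall \cite{xiao}. Absorbing summable errors into a monotone quantity is the quasi-Fej\'er device \cite{combettes}. Our part is to combine them into a direct proof.

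Second, we revisit the privacy theorem, whose statement has more than one reading. We prove its displayed formula for constant noise estimates by conditioning once. The strongest reading, which covers all estimators on every network, cannot be proved, and we give a counterexample. We then obtain two valid statements for arbitrary estimators from one change of variables. Indistinguishable executions of this kind appear, in continuous time, in \cite[Lemma 4.1]{rezazadeh}. The bound on a small-ball probability by the total variation distance to a shift appears, for scalar noise, in \cite[Lemma 3]{awan}. None of our proofs depends on a result from the cited papers.

Section \ref{sec:model} fixes the model. Section \ref{sec:results} states the results, Section \ref{sec:conclusions} concludes, and the appendices contain the proofs.

\section{System Model and Problem Formulation}\label{sec:model}

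\subsection{System Model}
The network is a connected undirected graph on a set $V$ of $n\geq2$ nodes. Node $i$ has neighbor set $N_i$ and degree $d_i$. The Metropolis matrix $W$ has entries
\[
w_{ij}=\frac{1}{1+\max\{d_i,d_j\}}\ \ (j\in N_i),\quad
w_{ii}=1-\sum_{j\in N_i}w_{ij},
\]
and zeros elsewhere. It is symmetric, and its rows and columns sum to one. Since $w_{ii}\geq 1-d_i/(1+d_i)$, we have
\begin{equation}\label{eq:weights}
w_{ij}\geq 1/n\quad\text{for all } j\in N_i\cup\{i\}.
\end{equation}

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th unit vector. For random vectors, $\TV(X,Y)=\sup_A|\Pr\{X\in A\}-\Pr\{Y\in A\}|$. We use two standard facts about this distance. It is subadditive over independent coordinates. If $X$ has a density, then $\TV(X,X+b)$ is continuous in $b$, because translation is continuous in $L^1$.

\subsection{Problem Formulation}
Node $i$ holds a private value $x_i(0)\in\R$. At iteration $k$ it broadcasts $x_i^+(k)$ and averages what it hears:
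\begin{equation}\label{eq:dynamics}
x^+(k)=x(k)+\theta(k),\qquad x(k+1)=Wx^+(k),
\end{equation}
where $\theta(k)\in\R^n$ is the noise. Let $\bar x=\frac1n\sum_i x_i(0)$. The aggregation is accurate if
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}x_i(k)=\bar x\quad\text{for all } i\in V.
\end{equation}
The problem is to decide when (\ref{eq:goal}) holds, and to bound what a node learns about the private value of a neighbor.

\section{Accurate and Private Data Aggregation}\label{sec:results}

We begin with general noise, specialize to SCDA, and then turn to privacy.

\subsection{Conditions on the Noise}

\begin{theorem}\label{thm:main}
Suppose that $\sum_k\|\theta(k)\|<\infty$ in (\ref{eq:dynamics}). Then (\ref{eq:goal}) holds if
\begin{equation}\label{eq:zerosum}
\sum_{k=0}^\infty\sum_{i=1}^n\theta_i(k)=0.
\end{equation}
Conversely, (\ref{eq:goal}) implies (\ref{eq:zerosum}) for any noise sequence.
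\end{theorem}

Appendix \ref{ap:main} contains the whole proof. The hypothesis of \cite[Theorem 3.1]{he} is that $\|\theta(k)\|_\infty\leq\alpha\rho^k$ with $\alpha>0$ and $\rho\in[0,1)$. Such noise is absolutely summable, so that theorem is a special case. So is \cite[Corollary 3.2]{he}, which interleaves finitely many such sequences.

\subsection{Convergence and Accuracy of SCDA}
Fix $\alpha>0$ and $\rho\in[0,1)$, and put $a=\alpha\rho/2$. In SCDA, node $i$ picks numbers $\delta_i(k)\in[-a\rho^k,a\rho^k]$ for $k\geq0$. The first is random, and the later ones may be random or deterministic. The noise is
\begin{equation}\label{eq:scda}
\theta(0)=\delta(0),\qquad \theta(k)=\delta(k)-\delta(k-1)\quad(k\geq1).
\end{equation}
This noise is absolutely summable, and its partial sums are the vectors $\delta(k)$, which tend to zero. Theorem \ref{thm:main} therefore gives \cite[Theorem 3.3]{he}.

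\begin{corollary}
Every execution of SCDA satisfies (\ref{eq:goal}).
\end{corollary}

\subsection{Privacy of SCDA}
From now on $\rho>0$ and $\epsilon>0$. Node $i$ attacks a neighbor $j$. Its information $\mathcal I$ consists of $x_i(k)$ and $x_m^+(k)$ for all $k\geq0$ and $m\in N_i\cup\{i\}$. An \emph{estimator} $\hat x$ is a measurable function of $\mathcal I$, and it \emph{succeeds} if $|\hat x-x_j(0)|\leq\epsilon$. A \emph{hidden neighbor} is a node of $N_j$ outside $N_i\cup\{i\}$. The analysis in \cite{he} assumes that one exists.

Let $\theta_j(0)$ have density $f$, and set
\begin{equation}\label{eq:sigma}
\sigma=\max_{\nu\in[-a,a]}\int_{\nu-\epsilon}^{\nu+\epsilon}f(y)\,\mathrm dy.
\end{equation}
As $f$ vanishes outside $[-a,a]$, the maximum over $\nu\in\R$ is the same. For uniform noise and $\epsilon\leq a$ we have $\sigma=\epsilon/a$.

The next definition is formula (10) of \cite{he}, with the estimate of the noise taken to be a number $\nu$.

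\begin{definition}\label{def:privacy}
The algorithm is \emph{$(\epsilon,s)$-data-private} if $s$ is the largest success probability among the estimators $x_j^+(k)-\nu$ with $k\geq0$ and $\nu\in\R$.
\end{definition}

A blind guess succeeds with probability at most
\[
q=\sup_{\nu\in\R}\Pr\{|x_j(0)-\nu|\leq\epsilon\}.
\]
Assumption (8) of \cite{he} is the unquantified condition $q\ll\sigma$. We take it to mean $q\leq\sigma/n$. Proposition \ref{prop:limits}(c) shows that the order $1/n$ cannot be improved.

\begin{theorem}\label{thm:privacy}
Let $x_j(0)$ be independent of the collection of all noises and all other initial states, and let $q\leq\sigma/n$. Then SCDA is $(\epsilon,\sigma)$-data-private in the sense of Definition \ref{def:privacy}, with $\sigma$ given by (\ref{eq:sigma}). Moreover, the quantity (\ref{eq:sigma}) tends to zero as $\epsilon\to0$.
\end{theorem}

The proof is in Appendix \ref{ap:privacy}. The wording of \cite[Definition 3.6]{he} also lets the attacker use all of $\mathcal I$. We treat such attackers with the following lemma. Put $\xi=(x(0),\theta(0))$ and $\Delta=(\delta(k))_{k\geq1}$. The linear equations (\ref{eq:dynamics}) and (\ref{eq:scda}) define $\mathcal I=\mathcal I(\xi,\Delta)$ for every $\xi\in\R^{2n}$, whether or not $\theta(0)$ lies in its permitted range.

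\begin{lemma}\label{lem:shift}
If $h\in\R^n$ vanishes on $N_i\cup\{i\}$, then adding $(h-Wh,\,Wh)$ to $\xi$ does not change $\mathcal I(\xi,\Delta)$.
\end{lemma}

In \cite{he} a node does not know the full topology, and in \cite{hetsipn} it does not know $n$ either. Under both restrictions, (\ref{eq:sigma}) is the exact worst-case value for arbitrary estimators.

\begin{theorem}\label{thm:unknown}
Let $x(0)$, $\theta(0)$ and $\Delta$ be independent, and let the $\theta_m(0)$ be independent with common density $f$. Fix $N_i$ and the degrees of its nodes, with $d_j\geq2$. For every $\eta>0$ there is a tree with these local data and a hidden neighbor, on which the following holds. If the initial states are independent and uniform on $[-M,M]$ and $M$ is large enough, then every estimator succeeds with probability at most $\sigma+\eta$.
\end{theorem}

The estimator $x_j^+(0)-\nu$, with $\nu$ a maximizer in (\ref{eq:sigma}), succeeds with probability $\sigma$ on every network and for every prior. Hence $\sigma$ is the best success probability that node $i$ can guarantee over all priors and all networks compatible with its local data.

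On a given network the attacker may do better, but its success probability still vanishes with $\epsilon$.

\begin{theorem}\label{thm:fixed}
Let $l$ be a hidden neighbor, and let $\xi$ have a density and be independent of $\Delta$. Put $b=\frac{2}{w_{jl}}(e_l-We_l,\,We_l)$. Then every estimator satisfies
\begin{equation}\label{eq:tv}
\Pr\{|\hat x-x_j(0)|\leq\epsilon\}\leq\TV(\xi,\xi+\epsilon b),
\end{equation}
and the right side tends to zero as $\epsilon\to0$. If $\xi$ is uniform on $[-M,M]^n\times[-a,a]^n$ and $\epsilon\leq\min\{a,M\}$, the right side is at most $(\sigma+2q)/w_{jl}$.
\end{theorem}

The lemma and these two theorems are proved in Appendix \ref{ap:all}.

\subsection{Limits of the Privacy Guarantee}
One family of graphs explains the restrictions above. For $d\geq2$, let $K_{2,d}$ consist of $i$, $l$ and $d$ middle nodes, one of which is $j$. Its edges join each middle node to $i$ and to $l$. Every ordered pair of adjacent nodes has a hidden neighbor. The same configuration is an obstruction for a different protocol in \cite{fereydounian}, where it exposes $l$.

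\begin{proposition}\label{prop:limits}
Run SCDA on $K_{2,d}$, with the $\theta_m(0)$ independent and uniform on $[-a,a]$, and let $\sigma=\epsilon/a<1$.
\begin{itemize}
\item[(a)] Let $d=2$, and let $\delta(1)$ be uniform on $[-a\rho,a\rho]^n$ and independent of $\theta(0)$. Whatever the initial states are, one fixed estimator succeeds with probability at least $\sigma(2-\frac23\rho-\sigma)$. This exceeds $\sigma$ for all $\rho\in(0,1)$ and $\sigma\leq\frac13$.
\item[(b)] If $\delta(1)=0$, some estimator succeeds with probability $1-(1-\sigma)^d$.
\item[(c)] Let $\delta(1)=0$, and let the initial states be uniform on $[-M,M]$ with $M=(n-1)\epsilon/8\geq a$. Then $q=8/(n-1)$, and yet the estimator $x_j^+(1)$ always succeeds.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{ap:limits}.

\begin{remark}
Part (a) refutes \cite[Theorem 3.8]{he} if that theorem is read as a bound on all estimators on each network. When the argument in \cite{he} combines two iterations, it bounds the probability that two separate guesses are both correct. This does not bound an estimator that combines broadcasts to cancel the hidden neighbor. In part (b), the success probability is asymptotic to $d\sigma$ as $\sigma\to0$, while $1/w_{jl}=d+1$. Thus the factor $1/w_{jl}$ in Theorem \ref{thm:fixed} is asymptotically sharp.
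\end{remark}

\section{Conclusions and Further Discussions}\label{sec:conclusions}
The exact-average theorem of \cite{he} follows from convexity and one limit point, for all absolutely summable noise. This proof gives no convergence rate, and the theorem asserts none. When a rate is wanted, the contraction arguments remain the appropriate tool.

Under the stated assumptions, the privacy formula of \cite{he} holds for constant noise estimates. It also holds for arbitrary estimators as a worst case over unknown networks and priors. It fails for arbitrary estimators on some fixed networks, where Theorem \ref{thm:fixed} replaces it. We have not determined the optimal attack on a general fixed network. Our bounds for arbitrary estimators also leave open the case in which the later choices $\delta(k)$ depend on $\theta(0)$.

\appendices

\section{The proof of Theorem \ref{thm:main}}\label{ap:main}
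\begin{IEEEproof}
The columns of $W$ sum to one, so
\begin{equation}\label{eq:mass}
\sum_i x_i(k)=n\bar x+\sum_{t<k}\sum_i\theta_i(t).
\end{equation}
Hence (\ref{eq:goal}) implies (\ref{eq:zerosum}).

Now assume (\ref{eq:zerosum}) and summability. Subtracting $\bar x$ from all states preserves (\ref{eq:dynamics}), so let $\bar x=0$. By convexity of the square,
\[
\|Wv\|^2=\sum_i\Big(\sum_j w_{ij}v_j\Big)^2\leq\sum_{i,j}w_{ij}v_j^2=\|v\|^2.
\]
Equality forces $v$ to be constant on each set $N_i\cup\{i\}$, and so on the connected graph.

It follows that $\|x(k)\|+\sum_{t\geq k}\|\theta(t)\|$ is nonincreasing, so $\|x(k)\|$ has a finite limit $r$. Let $z$ be a limit point of $x(k)$. Since $\theta(k)\to0$, the vector $Wz$ is also a limit point. Thus $\|Wz\|=r=\|z\|$, and $z$ is constant. By (\ref{eq:zerosum}) and (\ref{eq:mass}) its entries sum to zero. Therefore $z=0$ and $r=0$.
\end{IEEEproof}

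\section{The proof of Theorem \ref{thm:privacy}}\label{ap:privacy}
\begin{IEEEproof}
For $k=0$ the error of the estimator is $\theta_j(0)-\nu$, so the best success probability is $\sigma$. It tends to zero with $\epsilon$ because the distribution function of $\theta_j(0)$ is uniformly continuous.

For $k\geq1$, linearity gives
\[
x_j^+(k)-x_j(0)=R-c\,x_j(0),\qquad c=1-[W^k]_{jj},
\]
where $R$ depends only on the noises and the other initial states. By (\ref{eq:weights}), each row of $W$ has two entries of size at least $1/n$, so no entry exceeds $1-1/n$. The entries of $W^k=W^{k-1}W$ are convex combinations of those of $W$, and hence $c\geq1/n$. Given $R$, success therefore confines $x_j(0)$ to an interval of length at most $2n\epsilon$. This is covered by $n$ intervals of length $2\epsilon$, so by independence its probability is at most $nq\leq\sigma$.
\end{IEEEproof}

\section{The proofs of Lemma \ref{lem:shift} and Theorems \ref{thm:unknown} and \ref{thm:fixed}}\label{ap:all}
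\begin{IEEEproof}[Proof of Lemma \ref{lem:shift}]
The vectors $x(0)$, $x^+(0)$ and $x(1)$ gain $h-Wh$, $h$ and $Wh$, respectively. Node $i$ sees none of these changes, since $h$ vanishes on $N_i\cup\{i\}$ and so $(Wh)_i=0$. The noise $\theta(1)=\delta(1)-\theta(0)$ loses $Wh$, and the later noises are unchanged. Hence $x^+(1)$ and all later states and broadcasts are unchanged.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:unknown}]
Join $i$ to the nodes of $N_i$, and attach $d_m-1$ new nodes to each $m\in N_i$. Let $l$ be one of those attached to $j$. Attach to $l$ a set $S$ of $d-1$ new leaves, where $d\geq d_j$. All nonzero entries in row $l$ of $W$ then equal $1/(d+1)$, and $w_{ss}=d/(d+1)$ for $s\in S$. Consequently
\[
h=(d+1)\Big(e_l-\frac1d\sum_{s\in S}e_s\Big)
\quad\text{satisfies}\quad Wh=e_j+\frac{e_l}{d}.
\]

Put $\tau=\theta_j(0)$, $\zeta=(x(0),\,\theta(0)-\tau e_j)$ and $u=(h-Wh,\,e_l/d)$. Then $\tau$, $\zeta$ and $\Delta$ are independent. Lemma \ref{lem:shift}, applied to $-\tau h$, gives
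\[
\mathcal I(\xi,\Delta)=\mathcal I(\zeta-\tau u,\Delta).
\]
For $|t|\leq a$, the distance $\TV(\zeta,\zeta-tu)$ is at most
\[
\frac{a\|h-Wh\|_1}{2M}+\sup_{|y|\leq a/d}\TV\big(\theta_l(0),\theta_l(0)+y\big).
\]
Choose first $d$ and then $M$ so large that this is at most $\eta$.

Any estimator can be written as $x_j^+(0)-g(\mathcal I)$, and it succeeds when $|g(\mathcal I)-\tau|\leq\epsilon$. Conditioning on $\tau$ shows that replacing $\mathcal I$ by $\mathcal I(\zeta,\Delta)$ changes this probability by at most $\eta$. After the replacement the guess is independent of $\tau$, so it succeeds with probability at most $\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixed}]
Condition on $\Delta$, and write the error $\hat x-x_j(0)$ as $F(\xi)$. Adding $tb$ to $\xi$ lowers $x_j(0)$ by $2t$. It leaves $\hat x$ unchanged, by Lemma \ref{lem:shift} with $h=2te_l/w_{jl}$. So $F(\xi+tb)=F(\xi)+2t$, and for $t>\epsilon$,
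\begin{align*}
\Pr\{|F(\xi)|\leq\epsilon\}
&\leq\Pr\{F(\xi)\leq t\}-\Pr\{F(\xi)\leq-t\}\\
&=\Pr\{F(\xi)\leq t\}-\Pr\{F(\xi+tb)\leq t\}\\
&\leq\TV(\xi,\xi+tb).
\end{align*}
Continuity in $t$ gives (\ref{eq:tv}) and the limit. In the uniform case $\sigma=\epsilon/a$ and $q=\epsilon/M$, and subadditivity bounds the distance by
\[
\frac{2\epsilon}{w_{jl}}\Big(\frac{\|e_l-We_l\|_1}{2M}+\frac{\|We_l\|_1}{2a}\Big)\leq\frac{2q+\sigma}{w_{jl}},
\]
because $\|We_l\|_1=1$.
\end{IEEEproof}

\section{The proof of Proposition \ref{prop:limits}}\label{ap:limits}
\begin{IEEEproof}
Every edge has weight $w=1/(d+1)=1/(n-1)$. For a middle node $m$,
\begin{align}
x_m^+(1)={}&(1-2w)x_m^+(0)+w\big(x_i^+(0)+x_l^+(0)\big)\nonumber\\
&+\delta_m(1)-\theta_m(0).\label{eq:middle}
\end{align}
Subtracting the equations for $j$ and $m$ cancels the hidden broadcast $x_l^+(0)$. So node $i$ can compute
\[
Z_m=\theta_j(0)-\theta_m(0)-\delta_j(1)+\delta_m(1).
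\]

(a) Let $m$ be the other middle node. The estimator $x_j^+(0)-Z_m/2$ has error $T+D$, where
\[
T=\tfrac12\big(\theta_j(0)+\theta_m(0)\big),\qquad D=\tfrac12\big(\delta_j(1)-\delta_m(1)\big).
\]
These variables are independent and have triangular densities on $[-a,a]$ and $[-a\rho,a\rho]$. In particular, the density of $T$ at $y$ is at least $(a-|y|)/a^2$, and $\mathbb E|D|=a\rho/3$. The success probability is therefore at least
\[
\mathbb E\int_{-\epsilon}^{\epsilon}\frac{a-|y|-|D|}{a^2}\,\mathrm dy
=2\sigma-\sigma^2-\tfrac23\rho\sigma.
\]

(b) Let $\mu$ be the least $\theta_m(0)$ over all middle nodes, including $j$. Then $\max_m Z_m=\theta_j(0)-\mu$. The estimator $x_j^+(0)-\max_m Z_m+a-\epsilon$ has error $\mu+a-\epsilon$. It succeeds exactly when $\mu\leq-a+2\epsilon$, which has probability $1-(1-\sigma)^d$.

(c) Here $q=\epsilon/M=8/(n-1)$. By (\ref{eq:middle}),
\[
x_j^+(1)-x_j(0)=w\big(x_i^+(0)+x_l^+(0)-2x_j^+(0)\big),
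\]
whose absolute value is at most $4w(M+a)\leq8wM=\epsilon$.
\end{IEEEproof}

\end{document}
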